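# The Price of a Missing Potential in Generalized Multicalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized multicalibration (GMC) algorithm of Zhang, Roth and Zhang reaches tolerance $\alpha$ in $O(\alpha^{-2})$ rounds when the mapping being calibrated is the gradient of a potential. We determine how far this guarantee extends when it is not. For mappings $f-\Phi(f)$, where $\Phi$ is a $\gamma$-Lipschitz self-map of the space of predictors, there are three regimes. For $0<\gamma<1$, the optimal dimension-free number of rounds is $\Theta_\gamma(\alpha^{-\pi/\arccos\gamma})$. For $\gamma=1$ it is $\exp(\widetilde\Theta(\alpha^{-1/2}))$. For $\gamma>1$ there is no dimension-free bound, and for pointwise mappings in dimension $m\ge3$ the optimum is $\Theta_{m,\gamma}(\alpha^{-m})$. The first two lower bounds also hold for the number of test evaluations per prediction, with a single test and however the predictor was trained.

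## 1 Introduction

Many algorithms for multi-group fairness share one loop. An auditor finds a test that the current predictor fails, and the predictor is patched along that test. The loop ends after $O(\alpha^{-2})$ rounds because each patch lowers a potential. This argument underlies multicalibration (Hébert-Johnson et al., 2018) and its extensions to other scalar statistics (Deng et al., 2023; Noarov and Roth, 2023).

Zhang, Roth and Zhang (2024) extend the loop to mappings $s$ that are vector-valued or depend on the whole predictor. Their first assumption is that $s$ has a potential. For a scalar function of a scalar prediction, one gets a potential by integrating. After either extension, the assumption becomes a real restriction. It fails, for example, for typical vector outcomes that respond to the prediction.

In this work we remove the assumption and measure the cost. We write the expected mapping as $f-\Phi(f)$, where the target $\Phi(f)$ is $\gamma$-Lipschitz in the predictor. Ordinary multicalibration is the case $\gamma=0$. With a potential, $O((1+\gamma)\alpha^{-2})$ rounds suffice for every $\gamma$. Without one, the optimal number of rounds is as follows.

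| Lipschitz constant | Output dimension | Optimal number of rounds |
|---|---|---|
| $0<\gamma<1$ | unrestricted | $\Theta_\gamma(\alpha^{-\pi/\arccos\gamma})$ |
| $\gamma=1$ | unrestricted | $\exp(\widetilde\Theta(\alpha^{-1/2}))$ |
| $\gamma>1$, pointwise mappings | $m=2$ | $\widetilde\Theta_\gamma(\alpha^{-2})$ |
| $\gamma>1$, pointwise mappings | $m\ge3$ | $\Theta_{m,\gamma}(\alpha^{-m})$ |

The exponent $2$ is therefore unstable. Every $\gamma>0$ raises it, and it equals $3$ at $\gamma=1/2$ and $4$ at $\gamma=1/\sqrt2$. The optimal algorithm for $\gamma<1$ makes one change to the GMC algorithm: it patches a power-law average of all earlier predictors.

Each tilde in the table hides one factor of $\log(1/\alpha)$, and we do not close these two gaps. We also leave open the rate for $\gamma\le1$ in a fixed dimension.

### 1.1 Related Work

Measuring a predictor by the number of tests it evaluates goes back to Trevisan et al. (2009). Black-box lower bounds that are quadratic in $1/\alpha$ are known for hard-core sets (Lu et al., 2011) and leakage simulation (Chen et al., 2018). Our evaluation model is of the same kind.

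Several mappings without a potential have been treated individually. Jung et al. (2021) and Noarov and Roth (2023) calibrate pairs of statistics with nested loops. Perdomo (2025) calibrates outcomes that respond to predictions, by a reduction to online learning. Recent work gives sharp *sample* complexities for means (Collina et al., 2026; Noarov and Roth, 2026) and studies multilevel properties (Lu et al., 2026). Those results do not determine the number of audits or evaluations.

The closest analogue of our first regime is in numerical analysis. Feischl (2022) shows that the squared increments of $N$ nested Galerkin solutions to a nonsymmetric problem sum to $O(N^{1-\delta})$. Gantumur (2026) makes the exponent explicit, and Feischl and Niederkofler (2026) treat nonlinear monotone equations. These bounds concern exact solutions on subspaces, whereas our algorithms see only violated tests.

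We borrow several tools. The weights in Algorithm 1 are Grünwald–Letnikov fractional differences (see Lubich, 1986), and its analysis is a multiplier argument in the spirit of Zames and Falb (1968). Algorithm 2 adapts defensive forecasting (Vovk et al., 2005; Kakade and Foster, 2008), with the Fourier smoothing of Bobkov and Ledoux (2021). Our first lower bound uses the Toeplitz matrix of a jump symbol (Fisher and Hartwig, 1968) and the standard device of hidden directions (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Our second uses a tube of the kind introduced by Hirsch et al. (1989). Its exponent $m$ exceeds the exponent $m-1$ for finding a Brouwer fixed point from function values (Chen and Deng, 2008).

### 1.2 Notation

Features and labels $(x,y)$ are drawn from a distribution $\mathcal D$, with $x\in\mathcal X$. Any initial scoring function is treated as part of the data. Predictions lie in the closed Euclidean unit ball $\mathcal F\subset\mathbb R^m$, and $\operatorname{Proj}$ is the projection onto $\mathcal F$. The set of measurable predictors $f:\mathcal X\to\mathcal F$ is $\mathcal Q$. Norms and inner products are Euclidean for vectors and those of $L^2(\mathcal D)$ for functions. Throughout, $0<\alpha<1$.

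## 2 Formulation and Algorithm

### 2.1 Multicalibration without a potential

**Definition 1** (Zhang, Roth and Zhang, 2024). A predictor $f$ satisfies $(s,\mathcal G,\alpha)$-GMC if
$$\mathbb E\,\langle s(f,x,y,\mathcal D),\,g(f(x),x)\rangle\le\alpha\qquad\text{for every test } g\in\mathcal G .$$

Let $S(f)(x)=\mathbb E[s(f,x,y,\mathcal D)\mid x]$.

**Assumptions**

1. $S(f)=f-\Phi(f)$ for a map $\Phi:\mathcal Q\to\mathcal Q$.
2. $\|\Phi(f)-\Phi(f')\|\le\gamma\|f-f'\|$ for all $f,f'\in\mathcal Q$.
3. $\|g(v,x)\|\le1$ for all $g\in\mathcal G$, $v\in\mathcal F$ and $x\in\mathcal X$.

Assumption 1 says that the target is itself an admissible predictor. Assumption 2 limits how fast the target moves, and Assumption 3 fixes the scale of the tests. We call the mapping *pointwise* if $\Phi(f)(x)=\Phi_x(f(x))$ for $\gamma$-Lipschitz maps $\Phi_x:\mathcal F\to\mathcal F$. All of our hard instances are pointwise.

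The GMC algorithm updates $f\leftarrow\operatorname{Proj}(f-\eta g)$ along a violated test $g$. Under these assumptions it need not stop.

**Example 1.** Let $J$ be the quarter turn of the plane. Take $\Phi_x(v)=\gamma Jv$ with $\alpha<\gamma\le1$, and $g(v,x)=-Jv$. The violation at any unit vector is $\gamma$, and the update takes unit vectors to unit vectors. Started on the unit circle, the algorithm runs forever for every step size.

To compare all possible replacements, we use two measures of cost. In both, $\mathcal X$ and $s$ are known, while $\mathcal D$ and $\mathcal G$ may be random.

**Definition 2** (Rounds). A learner receives $n$ samples and then submits one predictor per round. An auditor accepts if the predictor satisfies GMC. Otherwise it reveals a violated test in full. The learner has no other access to $\mathcal G$. We say that *$T$ rounds are necessary* if, for every $n$, there are a random instance and an auditor such that every learner has its first $T$ submissions rejected with probability at least $0.99$.

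**Definition 3** (Evaluations). A prediction procedure receives $x$ and an $\ell$-bit advice string. It adaptively queries values $g(v,x)$ at points $v$ of its choice, and then outputs a prediction. We say that *$T$ evaluations are necessary* if, for every $\ell$, there is a random instance with the following property. For every procedure making fewer than $T$ queries, with probability at least $0.99$ no advice string makes it satisfy GMC.

Definition 2 is the interface of the GMC algorithm. It does not cover learners that inspect $\mathcal G$ directly or run the auditor on artificial labels. Definition 3 places no restriction on training, since the advice may depend on the whole instance.

### 2.2 Algorithm and Convergence Results

For $0<\beta\le1$, define weights $p_j$ by
$$(1-z)^\beta=1-\sum_{j\ge1}p_jz^j .$$
They are nonnegative and sum to $1$. When $\beta=1$, the following algorithm is the GMC algorithm.

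> **Algorithm 1** (GMC with memory). **Input:** $\beta$, step size $\eta$, initial predictor $f_0\in\mathcal Q$.
>
> Set $t=0$, and set $f_j=f_0$ for $j<0$. While the auditor rejects $f_t$ with a test $g_t$, put
> $$f_{t+1}(x)=\operatorname{Proj}\Big(\sum_{j\ge1}p_jf_{t+1-j}(x)-\eta\,g_t(f_t(x),x)\Big)$$
> and increase $t$. **Output:** $f_t$.

**Theorem 1.** *Under Assumptions 1–3 with $\gamma<1$, Algorithm 1 with $\beta=\frac2\pi\arccos\gamma$ and $\eta=\alpha/8$ outputs an $(s,\mathcal G,\alpha)$-GMC predictor after at most*
$$(14/\alpha)^{\pi/\arccos\gamma}$$
*updates. For $\gamma=1$, the choices $\beta=\frac2\pi\arccos(1-\alpha/2)$ and $\eta=\alpha/16$ give at most $(28/\alpha)^{\pi/\sqrt\alpha}$ updates. The output uses one test evaluation per update.*

All proofs are in Appendix A. The idea is to replace the potential by an inequality for the whole trajectory. Apart from the projection, each patch is a fractional derivative of the trajectory, of order $\beta$. The correlation of this derivative with the trajectory is at least $\cos(\pi\beta/2)$ times a certain energy. Its correlation with the moving target is at most $\gamma$ times the same energy. We take the largest $\beta$ for which the first term dominates.

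When $\gamma>1$, we instead maintain a surrogate for the mapping at each $x$ and predict one of its zeros. For $\rho>0$, let
$$K(v)=\sum_{k\in\mathbb Z^m}\frac{e^{-\rho^2\|k\|^2}}{1+\|k\|^2}\cos\langle k,v\rangle .$$

> **Algorithm 2** (GMC with a surrogate mapping). In round $t=0,1,\dots$:
>
> 1. For each $x$, let $W_t(v)=\sum_{j<t}K(v-v_j)\tilde g_j$. Let $f_t(x)=v_t$ be the lexicographically first fixed point of $v\mapsto\operatorname{Proj}(v-W_t(v))$. One exists by Brouwer's theorem.
> 2. Submit $f_t$, and output it if it is accepted. Otherwise write $g_t$ for the value of the returned test at $(v_t,x)$.
> 3. If $\|v_t\|=1$ and $\langle g_t,v_t\rangle<0$, set $\tilde g_t=g_t-\langle g_t,v_t\rangle v_t$. Otherwise set $\tilde g_t=g_t$.

**Theorem 2.** *For a pointwise mapping satisfying Assumptions 1–3 with any $\gamma$, Algorithm 2 with $\rho=\alpha/(2(\gamma+3)\sqrt m)$ outputs an $(s,\mathcal G,\alpha)$-GMC predictor. It takes $O_\gamma(\alpha^{-2}\log(2/\alpha))$ rounds if $m=2$, and $O_{m,\gamma}(\alpha^{-m})$ rounds if $m\ge3$.*

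## 3 Lower Bounds

### 3.1 Contracting and Nonexpansive Targets

**Theorem 3.** *Let $0<\gamma<1$ and $\beta=\frac2\pi\arccos\gamma$. Let $T$ be a positive integer with*
$$T\le\frac12\left(\frac{\beta^2}{144\,\alpha}\right)^{\pi/\arccos\gamma}.$$
*For pointwise mappings satisfying Assumptions 1–3 in a dimension $m=O(T^3/\alpha^2)$:*

*(a) $T$ rounds are necessary;*

*(b) $T$ evaluations are necessary, even when $|\mathcal G|=1$.*

*For $\gamma=1$ and $\alpha<1/400$, both statements hold with $T=\lfloor\frac12e^{1/(10\sqrt\alpha)}\rfloor$.*

The instance has $N$ hidden directions, which are revealed one at a time. With a fixed target of unit norm spread evenly over them, each new direction exposes an error of $N^{-1/2}$. This gives the usual bound $\alpha^{-2}$. We choose a moving target for which correcting the known directions pushes error into the next one. The exposed error then grows to order $N^{-\beta/2}$.

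### 3.2 Expanding Targets

**Theorem 4.** *Let $\gamma>1$ and $m\ge2$. There is a constant $c_m>0$ such that, for all sufficiently small $\alpha$, $c_m((\gamma-1)/\alpha)^m$ rounds are necessary for pointwise mappings satisfying Assumptions 1–3.*

Here the zeros of the mapping lie at the end of a long, thin filament. The filament moves randomly inside a known corridor, and the auditor reveals one short piece per round. Jumping ahead does not help the learner, because its prediction will probably miss the filament. The auditor can then reject it with a constant direction that reveals nothing.

## 4 Applications

### 4.1 Outcomes That Respond to Predictions

Suppose that announcing $v$ to an individual with features $x$ produces an outcome in $\mathcal F$ with mean $\Phi_x(v)$, as in the outcome-performative setting of Perdomo (2025). GMC then asks that predictions be unbiased, on every test, for the outcomes they induce. If each $\Phi_x$ is $\gamma$-Lipschitz, Theorems 1–4 apply directly. The lower bounds hold even if each sample reveals that individual's entire response function.

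### 4.2 Value Prediction

Let $x$ follow the stationary distribution of a Markov chain, with next state $x'$ and reward $|r|\le1-\gamma$. Take $m=1$ and $s=f(x)-r-\gamma f(x')$. This mapping depends on the whole predictor, and for $\gamma>0$ it has a potential only if the chain is reversible. Assumption 1 follows from the bound on $r$. Assumption 2 follows from Jensen's inequality and stationarity.

For each fixed discount $\gamma<1$, Theorem 1 therefore multicalibrates the temporal-difference error in polynomially many rounds. The tests may depend on the prediction, and the bound does not depend on the number of states. We do not claim a matching lower bound for this subclass.

## Appendix A. Proof of the theorems

For $0\le a\le1$ and $k\ge1$, the bounds $\ln k\le\sum_{l<k}1/l\le1+\ln k$ give
$$\prod_{l=1}^{k-1}\Big(1-\frac al\Big)\le k^{-a},\qquad \prod_{l=1}^{k-1}\Big(1+\frac al\Big)\le(ek)^a. \tag{1}$$

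### A.1 Proof of Theorem 1

Let $D^a$ denote convolution of a sequence with the Taylor coefficients of $(1-z)^a$. Thus $(D^\beta v)_t=v_t-\sum_jp_jv_{t-j}$. On sequences that vanish for $t\le0$, we have $D^aD^b=D^{a+b}$.

**Lemma 1.** *Let $0<\beta\le1$ and $\gamma=\cos(\pi\beta/2)$. Let $(v_t)_{t\in\mathbb Z}$ and $(u_t)_{t\in\mathbb Z}$ be finitely supported sequences in a real Hilbert space, with $\|u_t-u_{t'}\|\le\gamma\|v_t-v_{t'}\|$ for all $t,t'$. Then*
$$\sum_t\langle(D^\beta v)_t,\,v_t-u_t\rangle\ge0 .$$

*Proof.* Let $\hat v(\xi)=\sum_tv_te^{\mathrm it\xi}$, and define
$$[v]^2=\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\xi}|^\beta\,\|\hat v(\xi)\|^2\,d\xi .$$
The operator $D^\beta$ multiplies $\hat v$ by $(1-e^{\mathrm i\xi})^\beta$, whose argument lies in $[-\pi\beta/2,\pi\beta/2]$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_t\langle(D^\beta v)_t,v_t\rangle\ge\gamma[v]^2,\qquad \sum_t\langle(D^\beta v)_t,u_t\rangle\le[v][u].$$
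It remains to show that $[u]\le\gamma[v]$.

Write $(1-z)^{\beta/2}=1-\sum_kp'_kz^k$, so that $p'$ is a probability distribution. Let $Z$ be the position of a simple random walk after an independent number of steps with law $p'$. Then
$$|1-e^{\mathrm i\xi}|^\beta=2^{\beta/2}\Big(1-\sum_kp'_k\cos^k\xi\Big)=2^{\beta/2}\,\mathbb E[1-\cos(Z\xi)] .$$
Hence $[v]^2=2^{\beta/2-1}\,\mathbb E\sum_t\|v_t-v_{t-Z}\|^2$, and likewise for $u$. The hypothesis now gives $[u]\le\gamma[v]$. ∎

*Proof of Theorem 1.* Let $\gamma<1$, and suppose that $f_0,\dots,f_{T-1}$ are rejected. Regard $g_t$ as the function $x\mapsto g_t(f_t(x),x)$. Set $v_t=f_t-f_0$ for $1\le t\le T$, and $v_t=0$ otherwise. For $1\le t\le T$, let
$$d_t=(D^\beta v)_t=f_t-\sum_{j\ge1}p_jf_{t-j}.$$

The average $\sum_jp_jf_{t-j}$ lies in $\mathcal Q$, and projection is nonexpansive, so $\|d_t\|\le\eta$. The coefficients of $(1-z)^{1-\beta}$ have absolute sum at most $2$. Since $D^1=D^{1-\beta}D^\beta$, we get $\|f_t-f_{t-1}\|\le2\eta$. The map $S$ is $2$-Lipschitz, so
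$$\langle g_{t-1},S(f_t)\rangle>\alpha-4\eta=\alpha/2. \tag{2}$$
The variational inequality for the projection, applied with the point $\Phi(f_t)\in\mathcal Q$, gives
$$\eta\langle g_{t-1},S(f_t)\rangle\le-\langle d_t,S(f_t)\rangle. \tag{3}$$

Let $u_t=\Phi(f_0+v_t)-\Phi(f_0)$ for all $t\in\mathbb Z$. Then $S(f_t)=S(f_0)+v_t-u_t$ for $1\le t\le T$, and $v_t-u_t=0$ for other $t$. Sum (3) over $t$, and apply (2) and Lemma 1:
$$\frac{T\alpha^2}{16}<-\Big\langle\sum_{t=1}^Td_t,\,S(f_0)\Big\rangle\le2\,\|(D^{\beta-1}v)_T\| .$$
The coefficients of $(1-z)^{\beta-1}$ are nonnegative. By (1), the first $T$ of them sum to
$$\prod_{l=1}^{T-1}\Big(1+\frac{1-\beta}l\Big)\le eT^{1-\beta}.$$
As $\|v_t\|\le2$, we obtain $T^\beta<64e/\alpha^2<(14/\alpha)^2$. This is the claimed bound, because $2/\beta=\pi/\arccos\gamma$.

For $\gamma=1$, apply the same argument to $(1-\alpha/2)\Phi$. This changes $S$ by at most $\alpha/2$, so every returned test still has violation greater than $\alpha/2$. Finally, $\arccos(1-\alpha/2)\ge\sqrt\alpha$. ∎

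**Remark 1.** Inequality (3) also gives the benchmark stated in the introduction. Suppose that $S=\nabla\mathcal L$, and take $\beta=1$ and $\eta=\alpha/(3(1+\gamma))$. By (3) and the $(1+\gamma)$-Lipschitz continuity of $S$, each update lowers $\mathcal L$ by at least $\alpha^2/(6(1+\gamma))$. On $\mathcal Q$, the potential varies by at most $4$.

### A.2 Proof of Theorem 2

Suppose that $T$ submissions are rejected. Fix $x$, and write $s(v)=v-\Phi_x(v)$.

If $\|v_t\|<1$, then $W_t(v_t)=0$. If $\|v_t\|=1$, then $W_t(v_t)$ is a nonpositive multiple of $v_t$, and $\langle v_t,s(v_t)\rangle\ge0$. In both cases, the definition of $\tilde g_t$ gives
$$\|\tilde g_t\|\le1,\qquad\langle\tilde g_t,W_t(v_t)\rangle\le0,\qquad\langle g_t,s(v_t)\rangle\le\langle\tilde g_t,s(v_t)\rangle .$$
The first two inequalities imply
$$\sum_k\frac{e^{-\rho^2\|k\|^2}}{1+\|k\|^2}\Big\|\sum_{t<T}\tilde g_te^{\mathrm i\langle k,v_t\rangle}\Big\|^2=\sum_{t,j<T}K(v_t-v_j)\langle\tilde g_t,\tilde g_j\rangle\le TK(0). \tag{4}$$

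Extend $s$ to $[-\pi,\pi]^m$ as $s(\operatorname{Proj}v)\min\{1,(2-\|v\|)_+\}$, and then periodically. The extension is bounded by $2$ and is $L$-Lipschitz with $L=\gamma+3$. Its Fourier coefficients therefore satisfy
$$\sum_k(1+\|k\|^2)\|\hat s_k\|^2\le4+mL^2 .$$
Convolution with $N(0,\rho^2I)$ multiplies $\hat s_k$ by $e^{-\rho^2\|k\|^2/2}$. It changes $s$ by at most $L\rho\sqrt m=\alpha/2$ at every point. By (4) and the Cauchy–Schwarz inequality,
$$\sum_{t<T}\langle g_t,s(v_t)\rangle\le\frac{T\alpha}2+\sqrt{(4+mL^2)\,TK(0)} .$$

The left side has expectation greater than $T\alpha$ over $x$. Hence $T\le4(4+mL^2)K(0)/\alpha^2$. Comparison with an integral gives $K(0)=O(\log(1/\rho))$ for $m=2$, and $K(0)=O_m(\rho^{2-m})$ for $m\ge3$. ∎

### A.3 From one random mapping to a lower bound on rounds

**Lemma 2.** *Let $\omega=(\omega_0,\omega_1,\dots)$ be a finite sequence of independent random variables that determines a $\gamma$-Lipschitz map $\Phi_\omega:\mathcal F\to\mathcal F$. For $t=1,\dots,T$, let $g_t:\mathcal F\to\mathcal F$ be determined by $\omega_{\le t}$. Suppose that for every $t$ and every $v\in\mathcal F$,*
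$$\mathbb E\big[\langle g_t(v),v-\Phi_\omega(v)\rangle\,\big|\,\omega_{<t}\big]\ge2\alpha .$$
*Then $T$ rounds are necessary.*

*Proof.* Let $x$ be uniform on $\{1,\dots,M\}$. Give each $x$ an independent copy $\omega^x$, which is also its label. Set $s(v,y)=v-\Phi_y(v)$. Let $\mathcal G=\{g_1,\dots,g_T\}$, where $g_t(\cdot,x)$ is built from $\omega^x$. In round $t$, the auditor returns $g_t$ whenever that test is violated.

Run the learner with the answers $g_1,g_2,\dots$, whether or not they are violated. Condition on its coins, its $n$ labeled samples, and all $\omega^x_{<t}$. This fixes its $t$-th submission $f$. Over the unsampled $x$, the variables
$$\langle g_t(f(x),x),\,s(f(x),\omega^x)\rangle$$
are independent, lie in $[-2,2]$, and have mean at least $2\alpha$. The sampled points contribute at least $-2n/M$ to the population average.

For large $M$, Hoeffding's inequality shows that $g_t$ is violated with probability at least $1-0.01/T$. By a union bound, all $T$ answers are valid with probability at least $0.99$. In that event this run is the true run. ∎

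### A.4 Proof of Theorem 3

Let $0<\gamma<1$. Put $\theta=(1-\beta)/2$, $c=\cos\pi\theta$ and $N=2T$. Concavity of the sine gives
$$\gamma=\sin\pi\theta\ge2\theta,\qquad c=\sin(\pi\beta/2)\ge\beta,\qquad 1-\gamma=2\sin^2(\pi\beta/4)\ge\beta^2. \tag{5}$$
Define the $N\times N$ matrix
$$A_{ij}=\frac{c\gamma}{\pi(j-i+\theta)} .$$

**Lemma 3.** *We have $\|A\|\le1$ and $\|I-A\|\le\gamma$. For each $n$ with $T<n\le N$, there are $\lambda^n,u^n\in\mathbb R^N$ with the following properties.*

*(i) The vector $\lambda^n$ is supported on $\{1,\dots,n\}$ and its entries sum to $1$. Moreover, $(A^\top\lambda^n)_j=0$ for $j<n$, and $\|\lambda^n\|\le4\beta^{-1/2}N^{(\beta-1)/2}$.*

*(ii) The vector $u^n$ is supported on $\{1,\dots,n-1\}$. Moreover, $(Au^n)_i=1$ for $i<n$, and $\|u^n\|\le3\beta^{-3/2}N^{1/2}$.*

*Proof.* Let $a(\xi)=ce^{\mathrm i\theta(\xi-\pi)}$ on $[0,2\pi]$. Direct integration gives
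$$A_{ij}=\frac1{2\pi}\int_0^{2\pi}a(\xi)e^{\mathrm i(j-i)\xi}\,d\xi .$$
Thus $A$ is a compression of multiplication by $a$. The operator norm bounds follow from $|a|=c$ and
$$|1-a(\xi)|^2=1-2c\cos(\theta(\xi-\pi))+c^2\le1-c^2=\gamma^2 .$$

(i) Define $\lambda^n$ by the partial fraction expansion
$$\sum_{i\le n}\frac{\lambda^n_i}{z-i+\theta}=\frac{\prod_{j<n}(z-j)}{\prod_{i\le n}(z-i+\theta)} .$$
Setting $z=j<n$ gives $(A^\top\lambda^n)_j=0$. Letting $z\to\infty$ gives $\sum_i\lambda^n_i=1$. Taking residues and using (1),
$$0\le\lambda^n_i=\prod_{l=1}^{i-1}\Big(1-\frac\theta l\Big)\prod_{l=1}^{n-i}\Big(1-\frac{1-\theta}l\Big)\le i^{-\theta}(n+1-i)^{\theta-1}.$$
Split the sum of squares into the terms with $i>n/2$ and those with $i\le n/2$:
$$\|\lambda^n\|^2\le2n^{\beta-1}\sum_{k\ge1}k^{-1-\beta}+4n^{-1-\beta}\sum_{i\le n}i^{\beta-1}\le\frac{8n^{\beta-1}}\beta\le\frac{16N^{\beta-1}}\beta .$$

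(ii) Define $u^n$ by
$$\frac{c\gamma}\pi\sum_{j<n}\frac{u^n_j}{j+\theta-z}=1-\prod_{j<n}\frac{j-z}{j+\theta-z}.$$
Setting $z=i<n$ gives $(Au^n)_i=1$. Taking residues and using (1) and (5),
$$0\le u^n_j=\frac{\pi\theta}{c\gamma}\prod_{l=1}^{j-1}\Big(1+\frac\theta l\Big)\prod_{l=1}^{n-1-j}\Big(1-\frac\theta l\Big)\le\frac3\beta N^\theta(n-j)^{-\theta}.$$
Therefore $\|u^n\|^2\le9\beta^{-2}N^{1-\beta}\sum_{k\le N}k^{\beta-1}\le9N/\beta^3$. ∎

**The instance.** Let $R=\lceil512T^2/\alpha^2\rceil$ and $m=NR$. Split the coordinates into $N$ blocks of size $R$. Independently for each $j$, let $q_j$ be a uniformly random standard basis vector from block $j$. Let $Q$ be the matrix with these orthonormal columns, and set
$$b=\frac{\beta^{3/2}}{12\sqrt N},\qquad\Phi(v)=\operatorname{Proj}\big(Q(I-A)Q^\top v+bQ\mathbf 1\big),\qquad s(v)=v-\Phi(v).$$
By Lemma 3, $\Phi$ is a $\gamma$-Lipschitz self-map of $\mathcal F$. When $\|v\|\le1/2$, the projection is inactive and $Q^\top s(v)=AQ^\top v-b\mathbf 1$.

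For $T<n\le N$, let $w_n=bQu^n$. This vector has norm at most $1/4$ and lies in the span of $q_1,\dots,q_{n-1}$. By Lemma 3(ii), $s(w_n)$ lies in the span of $q_n,\dots,q_N$. Define
$$\psi_n(v)=\begin{cases}(v-w_n)/\|v-w_n\|&\text{if }\|v-w_n\|\ge1/4,\\[2pt]-Q\lambda^n/\|\lambda^n\|&\text{otherwise.}\end{cases}$$
The function $\psi_n$ is determined by $q_1,\dots,q_n$.

Let $r_n(v)^2=\sum_{j\ge n}\langle v,q_j\rangle^2$. For every fixed $v\in\mathcal F$,
$$\mathbb E\big[r_n(v)^2\,\big|\,q_1,\dots,q_{n-1}\big]\le1/R. \tag{6}$$

**Lemma 4.** *For $T<n\le N$ and all $v\in\mathcal F$, we have $\langle\psi_n(v),s(v)\rangle\ge3\alpha-8r_n(v)$.*

*Proof.* The hypothesis on $T$ says that $\beta^2N^{-\beta/2}/48\ge3\alpha$.

Suppose that $\|v-w_n\|\ge1/4$. Since $\Phi$ is $\gamma$-Lipschitz and $\|s(w_n)\|\le2$,
$$\langle s(v),v-w_n\rangle\ge(1-\gamma)\|v-w_n\|^2+\langle s(w_n),v-w_n\rangle\ge\beta^2\|v-w_n\|^2-2r_n(v).$$
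Dividing by $\|v-w_n\|$ gives $\langle\psi_n(v),s(v)\rangle\ge\beta^2/4-8r_n(v)$, which suffices.

Otherwise $\|v\|\le1/2$, and Lemma 3(i) gives
$$\langle\psi_n(v),s(v)\rangle=\frac{b-\langle A^\top\lambda^n,Q^\top v\rangle}{\|\lambda^n\|}\ge\frac b{\|\lambda^n\|}-r_n(v)\ge\frac{\beta^2N^{-\beta/2}}{48}-r_n(v).\qquad∎$$

*Proof of (a).* Take $\omega_0=(q_1,\dots,q_T)$, $\omega_t=q_{T+t}$ and $g_t=\psi_{T+t}$. By Lemma 4 and (6), the conditional expectation in Lemma 2 is at least $3\alpha-8/\sqrt R\ge2\alpha$. ∎

*Proof of (b).* Let $\varepsilon=\alpha/(8\sqrt N)$. For $v\in\mathcal F$, let $n(v)$ be the least $n\in\{T+1,\dots,N\}$ such that $|\langle v,q_j\rangle|\le\varepsilon$ for all $j\ge n$. Set $g(v)=\psi_{n(v)}(v)$, and set $g(v)=0$ if there is no such $n$. By Lemma 4, $\langle g(v),s(v)\rangle\ge2\alpha$ in the first case. It is $0$ in the second.

Consider a procedure that queries $v_1,\dots,v_{T-1}$ and outputs $v_T$. Call step $t$ *good* if $|\langle v_t,q_j\rangle|\le\varepsilon$ for all $j\ge T+t$. Define a modified run, in which $n(v_t)$ is computed as though step $t$ were good. Its $t$-th answer depends only on $q_1,\dots,q_{T+t}$. So in the modified run, $v_t$ is independent of $q_{T+t},\dots,q_N$.

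By (6) and Markov's inequality, some step of the modified run fails to be good with probability at most $T/(R\varepsilon^2)\le1/4$. If every step is good, the two runs coincide and $n(v_T)$ exists. Hence, in the true run,
$$\mathbb E\langle g(v_T),s(v_T)\rangle\ge\tfrac32\alpha .$$

Now let $x$ be uniform on $\{1,\dots,M\}$, and give each $x$ an independent copy of $Q$ as its label. Let $\mathcal G$ consist of the resulting test $g(v,x)$. For a fixed advice string, the violation is an average of $M$ independent variables in $[0,2]$, each with mean at least $3\alpha/2$. By Hoeffding's inequality, it is at most $\alpha$ with probability at most $e^{-M\alpha^2/8}$. For large $M$, a union bound over the $2^\ell$ advice strings completes the proof. ∎

*The case $\gamma=1$.* Use the instance above with $\beta=\sqrt{144e\alpha}<1$. Its target is a contraction, so it satisfies Assumption 2 with $\gamma=1$. The condition on $T$ becomes $T\le\frac12e^{2/\beta}$, and $2/\beta\ge1/(10\sqrt\alpha)$. ∎

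### A.5 Proof of Theorem 4

Write $v=(v_1,z)$ with $z\in\mathbb R^{m-1}$, and let $e_1$ be the first coordinate vector. The small scale $\rho>0$ is chosen below.

**The cross-section.** For $a\in[0,1]$ and $z\ne0$, let
$$P(a,z)=\Big(\cos\varphi,\ \sin\varphi\,\frac z{\|z\|}\Big),\qquad\varphi=\pi\max\Big\{a,\,1-\frac{\|z\|}\rho\Big\},$$
and let $P(a,0)=-e_1$. Then $P$ is always a unit vector, and $P(0,z)=e_1$ for $\|z\|\ge\rho$. It is $\pi$-Lipschitz in $a$. Since $\sin\varphi\le\pi\|z\|/\rho$, it is $O(1/\rho)$-Lipschitz in $z$.

**The corridor.** Place an axis-parallel cube of side $1/(4\sqrt m)$ with its coordinatewise smallest corner at $(1/4+200\rho,0)$. Start at $(1/4,0)$, walk to that corner, and follow a self-avoiding path through all points of a grid of mesh $200\rho$ in the cube. Round each turn with a quarter circle of radius $100\rho$. The resulting curve has length $\Omega_m(\rho^{1-m})$, and its tubular neighborhood of radius $20\rho$ is embedded.

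Transporting a normal frame along the curve gives coordinates $(\tau,z')$ on this neighborhood, with
$$0\le\tau\le(T+1)\rho,\qquad\|z'\|\le20\rho,\qquad T=\Omega_m(\rho^{-m}).$$
These coordinates are locally $O(1)$-Lipschitz functions of $v$. The corridor lies in $\{v_1\ge1/4,\ \|v\|\le3/4\}$. It meets the hyperplane $v_1=1/4$ only at $\tau=0$, where $z'=z$.

**The mapping.** Let $\omega_0=0$, and let $\omega_1,\dots,\omega_{T+1}$ be independent and uniform on $[-16,16]$. Fix a unit vector $\nu\in\mathbb R^{m-1}$. Let $\zeta(\tau)$ be the piecewise linear function with $\zeta(k\rho)=\rho\omega_k\nu$. Define a field $\Sigma$ on $\mathcal F$ as follows.

- For $v_1\le1/4$, set $\Sigma(v)=P(\min\{1,\frac12-2v_1\},z)$.
- In the corridor, set $\Sigma=(1-\chi)P(0,z'-\zeta(\tau))+\chi e_1$, where $\chi=(\tau/\rho-T)_+$.
- Elsewhere, set $\Sigma=e_1$.

The three formulas agree where their regions meet, so $\Sigma$ is $(C_m/\rho)$-Lipschitz for a constant $C_m$. Its norm is at most $1$, with equality outside the final piece $\tau>T\rho$ of the corridor. Set
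$$\rho=\frac{3C_m\alpha}{\gamma-1},\qquad\Phi_\omega(v)=v-3\alpha\Sigma(v).$$
Then $\Phi_\omega$ is $\gamma$-Lipschitz.

We check that $\Phi_\omega$ maps $\mathcal F$ into itself for small $\alpha$. This is clear when $\|v\|\le0.9$, so let $\|v\|>0.9$. If $|v_1|\ge1/4$, then $\langle\Sigma(v),v\rangle=|v_1|$. If $|v_1|<1/4$, then $\|z\|\ge0.8$ and
$$\langle\Sigma(v),v\rangle=v_1\sin(2\pi v_1)+\|z\|\cos(2\pi v_1)\ge1/12 .$$
In both cases, $\|\Phi_\omega(v)\|^2\le1-\alpha/2+9\alpha^2\le1$.

**The tests.** For $1\le t\le T$, let $g_t=e_1$ on the part of the corridor with $\tau>t\rho$, and let $g_t=\Sigma$ elsewhere. Then $g_t$ is determined by $\omega_{\le t}$. Outside that part of the corridor, $\langle g_t,\Sigma\rangle=1$.

Now fix a point $(\tau,z')$ with $\tau>t\rho$. The scalar $\langle\zeta(\tau),\nu\rangle/\rho$ is a convex combination of two of the variables $\omega_k$ with $k\ge t$. One of them has weight at least $1/2$, so the conditional density of this scalar given $\omega_{<t}$ is at most $1/16$. Hence $\|z'-\zeta(\tau)\|<\rho$ with conditional probability at most $1/8$. Outside this event, $\Sigma=e_1$.

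It follows that, for every $v\in\mathcal F$,
$$\mathbb E\big[\langle g_t(v),v-\Phi_\omega(v)\rangle\,\big|\,\omega_{<t}\big]\ge3\alpha\Big(\frac78-\frac18\Big)>2\alpha .$$
By Lemma 2, $T=\Omega_m(((\gamma-1)/\alpha)^m)$ rounds are necessary. ∎
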